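# A Lenstra-Type Algorithm for Monotone Variational Inequalities and Well-Conditioned Games with Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a monotone map $F$, a convex function $g$, a symmetric positive semi-definite matrix $D$, and the set $S$ of points of a rational polytope whose first $k$ coordinates are integers, we seek $x\in S$ such that

$$F(x)^T(y-x)+g(y)-g(x)+\tfrac12(y-x)^TD(y-x)\ge 0$$

for all $y\in S$. For $D=0$ this is a variational inequality with integer variables, and for block diagonal $D$ it describes pure Nash equilibria. Suppose that $F$ and $g$ are Lipschitz and efficiently computable, and that $F-D/\kappa$ is monotone for an integer $\kappa\ge1$. We find an $\varepsilon$-solution, or prove that no solution exists, in time $(\kappa+1)^kf(k)\,\mathrm{poly}(L,|\log\varepsilon|)$, where $L$ is the input size. The number of continuous variables is unrestricted. For affine $F$ and $g=0$ the method is exact if the matrix of $F$ is positive definite or symmetric, or if $D$ involves only the integer variables. A strictly monotone problem has at most $(\kappa+1)^k$ solutions, and this is sharp for $\kappa\ge2$. Under the strong exponential time hypothesis, the exponent of $\kappa$ in the running time is optimal for every $k$. Without a bound on $\kappa$, existence is NP-complete for strongly monotone quadratic games with two players and ten variables.

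## 1. Introduction

This paper concerns equilibrium problems in which some variables must be integers. Let $X=\{x\in\mathbb R^n\mid Ax\le b\}$ be a bounded rational polyhedron and let

$$S=X\cap(\mathbb Z^k\times\mathbb R^{n-k}).$$

We are given a map $F:X\to\mathbb R^n$, a convex function $g$ on $X$, and a rational symmetric positive semi-definite matrix $D$. Write $|u|_D^2=u^TDu$ and

$$\psi(x,y)=F(x)^T(x-y)+g(x)-g(y)-\tfrac12|x-y|_D^2,\qquad \Psi(x)=\max_{y\in S}\psi(x,y).$$

The problem is

$$\text{(MVI)}\qquad \text{find } x\in S \text{ such that } \psi(x,y)\le0 \text{ for all } y\in S .$$

A point $x\in S$ with $\Psi(x)\le\varepsilon$ is an *$\varepsilon$-solution*. We assume throughout that an integer $\kappa\ge1$ is given with

$$\kappa\,(F(x)-F(y))^T(x-y)\ge|x-y|_D^2\qquad\text{for all }x,y\in X. \tag{1.1}$$

If $D=0$, then (MVI) is a variational inequality over $S$, and (1.1) holds with $\kappa=1$ for every monotone $F$. This case contains monotone affine variational inequalities over polytopes, as well as mixed-integer convex minimization.

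The matrix $D$ is needed for games. Let $X=\prod_iX_i$, and let player $i$ choose a mixed-integer point $x_i\in X_i$ to minimize $C_i(x)+g_i(x_i)$. Put $F_i=\nabla_{x_i}C_i$ and $g=\sum_ig_i$. If $C_i$ has a constant positive semi-definite Hessian $D_i$ in $x_i$ and $D=\operatorname{diag}(D_i)$, then $\Psi$ is the sum of the players' regrets. The solutions of (MVI) are then the pure Nash equilibria. For a player with no integer variables, replacing $D_i$ by zero does not change the solutions. By a *quadratic game* we mean a game with $F(x)=Mx+q$, $g=0$, and this replacement made.

Cao and Ferris [2] solve the monotone affine problem with $k=0$ exactly in polynomial time. Lenstra [12] solves mixed-integer linear programs in time $f(k)\,\mathrm{poly}(L)$, and Del Pia [5] does the same for convex quadratic objectives. We determine how far this tractability extends from optimization to equilibrium.

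- An $\varepsilon$-solution can be found, or (MVI) shown to be unsolvable, in time $(\kappa+1)^kf(k)\,\mathrm{poly}(L,|\log\varepsilon|)$, under the computability assumptions stated below (Theorem 4.3). The method is exact for two classes of affine problems, one of which contains all monotone affine variational inequalities over $S$ (Theorem 4.5).
- If $F$ is strictly monotone, there are at most $(\kappa+1)^k$ solutions (Theorem 2.3). This is a mixed-integer counterpart of Rosen's uniqueness theorem [17].
- The exponent $k$ is optimal under the strong exponential time hypothesis (Theorem 5.1). If $\kappa$ is unrestricted, the problem is NP-complete even in fixed total dimension (Theorem 5.2).
- Mixed-strategy equilibria are PPAD-hard to compute already for $k=\kappa=2$ (Theorem 5.3).

Existence of pure equilibria in general integer programming games is $\Sigma_2^p$-complete [3]. Köppe, Ryan and Queyranne [11] give polynomial algorithms for pure integer games of fixed total dimension with a class of piecewise linear payoffs. For nonlinear costs there are branching methods [18] and convexification methods [9], without polynomial bounds. Closest in its hypotheses is the work of Fabiani and Sagratella [7], who show for a class of monotone mixed-integer games that best responses approach a bounded region containing all equilibria. We know of no earlier fixed-parameter algorithm for monotone games with general integer variables.

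Several of our tools are borrowed. Residue classes appear in Doignon's theorem [6], and Dadush, Eisenbrand and Rothvoss [4] use them to reduce exact integer programming to approximate integer programming. Cutting planes for monotone maps go back at least to Lüthi [13], and a short extra step is used to deepen them in [1]. Our new observation is that, within one residue class modulo $\kappa+1$, every point that is not a solution is separated from all solutions by a computable convex inequality.

The method has three steps.

**Step 1:** Split $S$ into residue classes modulo $\kappa+1$ (Section 2).

**Step 2:** In each class, cut off test points (Section 3) until one is accepted or the class is exhausted (Section 4).

**Step 3:** In the affine cases of Theorem 4.5, convert each accepted point into an exact solution.

Section 5 contains the lower bounds. Appendix A explains how test points are chosen, Appendix B carries out Step 3, and Appendix C records a scaling lemma.

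Our notation and computational model are as follows. We put $p=\kappa+1$. The *integer part* $z(x)$ consists of the first $k$ coordinates of $x$, and $X_z=\{x\in X\mid z(x)=z\}$ is the *fiber* over $z$. A square matrix $M$, not necessarily symmetric, is positive semi-definite if $u^TMu\ge0$ for all $u$. The norm $\|\cdot\|$ is Euclidean.

An integer $\Lambda\ge1$ is given that bounds $\|F\|$ on $X$ and the Lipschitz constants of $F$ and $g$. At each rational $x\in X$ we can compute, in polynomial time, rational values $F(x)$ and $g(x)$ and a rational subgradient of $g$ of norm at most $\Lambda$. The size $L$ is the encoding length of $A,b,D,\kappa,\Lambda$, together with $M,q$ when $F(x)=Mx+q$. We fix an integer $R=2^{\mathrm{poly}(L)}$ such that $\|x\|\le R/2$ on $X$. Tolerances $\varepsilon$ are integer powers of $2$. The letter $f$ denotes a computable function that may change between occurrences. The degree of "poly" never depends on $k$ or $\kappa$.

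## 2. Decomposition into Residue Classes

For $r\in\{0,\dots,p-1\}^k$ define the *class*

$$S_r=\{x\in S\mid z(x)\equiv r \pmod p\}.$$

Against deviations within its own class, a solution satisfies a stronger inequality than (MVI).

**Lemma 2.1.** *If $x$ is an $\varepsilon$-solution and $y$ lies in the same class, then*

$$F(x)^T(x-y)+g(x)-g(y)-\frac1{2p}|x-y|_D^2\le p\varepsilon. \tag{2.1}$$

*Proof.* The point $y'=x+(y-x)/p$ lies in $X$, and its first $k$ coordinates are integers. Hence $\psi(x,y')\le\varepsilon$. Convexity gives $g(x)-g(y')\ge(g(x)-g(y))/p$, so the left side of (2.1) is at most $p\,\psi(x,y')$. □

**Lemma 2.2.** *If $x$ and $y$ are $\varepsilon$-solutions in the same class, then*

$$(F(x)-F(y))^T(x-y)\le2p^2\varepsilon .$$

*Proof.* Call the left side $\Delta$. Add (2.1) to the same inequality with $x$ and $y$ interchanged, and use (1.1). This gives $\Delta\le(\kappa/p)\Delta+2p\varepsilon$, and $1-\kappa/p=1/p$. □

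Both lemmas also hold for $\varepsilon=0$.

**Theorem 2.3.** *If $F$ is strictly monotone, then (MVI) has at most $(\kappa+1)^k$ solutions. For all $k\ge1$ and $\kappa\ge2$, the bound is attained by a quadratic game with positive definite $M$.*

*Proof.* By Lemma 2.2, each class contains at most one solution.

For sharpness, put $\theta=1-1/\kappa$. Take one player with an integer variable $z\in[0,\kappa]$ and one with a real variable $w\in[0,\kappa]$, and let

$$F_z=z-\theta w-\tfrac12,\qquad F_w=\theta(w-z).$$

The quadratic form of $M$ is $\theta(z-w)^2+z^2/\kappa$, and that of $D$ is $z^2$. So $M$ is positive definite and (1.1) holds. At each of the $\kappa+1$ points with $w=z$ we have $F_w=0$ and $|F_z|\le\frac12$. Thus $jF_z+j^2/2\ge0$ for every integer $j$, and all these points are equilibria. Now take $k$ independent copies. □

For several standard classes of games, $\kappa$ is an absolute constant.

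**Proposition 2.4.** *Let the private costs $g_i$ be arbitrary convex functions.*

*(a) If there are two players and $C_1=-C_2$ is quadratic, convex in $x_1$ and concave in $x_2$, then (1.1) holds with $\kappa=1$.*

*(b) If $C_i(x)=(A_ix_i)^T(W\sum_jA_jx_j+c)$ with $W$ positive semi-definite, then (1.1) holds with $\kappa=2$.*

*Proof.* In (a), $M+M^T=2\operatorname{diag}(D_1,D_2)$. In (b), with $v_i=A_iu_i$ and $v=\sum_iv_i$,

$$u^TMu=v^TWv+\sum_iv_i^TWv_i,\qquad |u|_D^2\le2\sum_iv_i^TWv_i. \qquad\square$$

Case (b) covers Cournot oligopolies on several markets with monotone affine demand. It also covers atomic routing with monotone affine link costs, which need not be symmetric.

## 3. Existence of a Cutting Plane

Let $x\in S_r$, and suppose that $\psi(x,y)>0$ for some $y\in S$. The inequality $\psi(u,y)\le0$ holds for every solution $u$ and fails at $u=x$, but it need not be convex in $u$. The inequality supplied by Lemma 2.1 for the pair $(u,x)$ has convexity to spare and is tight at $u=x$. We combine the two.

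**Lemma 3.1.** *Let $x\in S_r$, $y\in S$ and $0<\theta\le1/p$. Put $w=(1-\theta)x+\theta y$ and*

$$\begin{aligned}\varphi(u)={}&F(w)^T(u-w)+\frac1\kappa|u-w|_D^2+g(u)-(1-\theta)g(x)-\theta g(y)\\&-\frac{1-\theta}{2p}|u-x|_D^2-\frac\theta2|u-y|_D^2 .\end{aligned}$$

*Then $\varphi$ is convex, $\varphi(u)\le0$ for every solution $u\in S_r$, and*

$$\varphi(x)\ge\theta\,\big(\psi(x,y)-\theta\Lambda R^2\big). \tag{3.1}$$

*Proof.* The coefficient of $|u|_D^2$ in $\varphi$ is

$$\frac1\kappa-\frac{1-\theta}{2p}-\frac\theta2\ \ge\ \frac1\kappa-\frac1p>0 .$$

The remaining terms are $g(u)$ and an affine function, so $\varphi$ is convex.

By (1.1), for $u\in X$,

$$F(w)^T(u-w)+\frac1\kappa|u-w|_D^2\le F(u)^T(u-w)=(1-\theta)F(u)^T(u-x)+\theta F(u)^T(u-y).$$

Therefore

$$\varphi(u)\le(1-\theta)\Big[F(u)^T(u-x)+g(u)-g(x)-\frac1{2p}|u-x|_D^2\Big]+\theta\,\psi(u,y). \tag{3.2}$$

If $u\in S_r$ is a solution, the bracket is nonpositive by Lemma 2.1, and $\psi(u,y)\le0$.

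Finally, $x-w=\theta(x-y)$ gives

$$\varphi(x)\ge\theta\,\psi(x,y)+\theta\,(F(w)-F(x))^T(x-y).$$

Since $\|F(w)-F(x)\|\le\Lambda\theta R$, inequality (3.1) follows. □

For affine $F$, the right side of (3.2) is itself convex. This gives a cut that is also valid for approximate solutions.

**Lemma 3.2.** *Let $F(x)=Mx+q$ with $\kappa M-D$ positive semi-definite. Let $\tilde\varphi(u)$ be the right side of (3.2) for $\theta=1/p$, minus $p\varepsilon$. Then $\tilde\varphi$ is convex, $\tilde\varphi(u)\le0$ for every $\varepsilon$-solution $u\in S_r$, and $\tilde\varphi(x)=\psi(x,y)/p-p\varepsilon$.*

*Proof.* Apart from $g(u)$, the function $\tilde\varphi$ is quadratic. Its matrix is $M-cD$, where $c=(1-\theta)/(2p)+\theta/2\le1/\kappa$, so it is convex. At an $\varepsilon$-solution in $S_r$, Lemma 2.1 bounds the right side of (3.2) by $(1-\theta)p\varepsilon+\theta\varepsilon\le p\varepsilon$. At $u=x$ the bracket vanishes. □

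## 4. The Cutting Plane Algorithm

The cuts of Section 3 are available only at mixed-integer points. The next lemma, proved in Appendix A, shows that this is enough.

**Lemma 4.1.** *Let $H$ and $\delta$ be given positive rationals, and let $L'$ be $L$ plus their encoding length. Suppose that a test, applied to a rational $x\in S$, either accepts $x$ or returns a rational affine function $h$ with $h(x)\ge\delta$ and with coefficients of absolute value at most $H$. Then we can either find an accepted point, or establish that every point of $S$ makes some returned function positive. This takes $f(k)\,\mathrm{poly}(L')$ time and tests, all at points of encoding length $\mathrm{poly}(L')$.*

The substitution $z=r+pz'$ shows that the lemma applies equally to $S_r$. Below, $h$ is always the linearization of a convex function at the test point, so $h$ minorizes that function on $X$. In each application we can take $\log H=\mathrm{poly}(L,|\log\varepsilon|)$.

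**Lemma 4.2.** *Let $x\in S$ and $\tau$ be rational, and let $\delta>0$ be rational. In time $f(k)$ times a polynomial in the input size, we can either find $y\in S$ with $\psi(x,y)>\tau$, or establish that $\Psi(x)<\tau+\delta$.*

*Proof.* Apply Lemma 4.1 with the following test. Accept $y$ if $\psi(x,y)>\tau$. Otherwise return the linearization at $y$ of the convex function $\tau+\delta-\psi(x,\cdot)$, whose value at $y$ is at least $\delta$. If nothing is accepted, this function is positive on all of $S$. □

Given $\varepsilon$, the algorithm is as follows.

**Step 1:** Set $\theta=\min\{1/p,\ \varepsilon/(4\Lambda R^2)\}$.

**Step 2:** For each residue $r$, apply Lemma 4.1 to $S_r$, with Steps 3 and 4 as the test at $x$.

**Step 3:** Apply Lemma 4.2 with $\tau=\delta=\varepsilon/2$. If it establishes $\Psi(x)<\varepsilon$, accept $x$.

**Step 4:** Otherwise it provides $y\in S$ with $\psi(x,y)>\varepsilon/2$. Return the linearization at $x$ of the function $\varphi$ of Lemma 3.1.

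**Step 5:** Output the accepted points.

**Theorem 4.3.** *Under (1.1) and the computational assumptions of Section 1, the algorithm runs in time*

$$(\kappa+1)^kf(k)\,\mathrm{poly}(L,|\log\varepsilon|).$$

*It outputs a list of $\varepsilon$-solutions, at most one from each class. Every class that contains a solution is represented. In particular, an empty list proves that (MVI) has no solution.*

*Proof.* Accepted points are $\varepsilon$-solutions by Step 3. In Step 4, inequality (3.1) gives $\varphi(x)\ge\theta\varepsilon/4$, so Lemma 4.1 applies with $\delta=\theta\varepsilon/4$. By Lemma 3.1, all returned functions are nonpositive at every solution in $S_r$. If such a solution exists, the second alternative of Lemma 4.1 is therefore impossible, and a point is accepted. There are $p^k$ classes, and each needs $f(k)\,\mathrm{poly}(L,|\log\varepsilon|)$ tests, each taking time of the same form. □

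For strongly monotone games the costs need not be quadratic, and all equilibria are located.

**Corollary 4.4.** *Consider a game that meets the computational assumptions of Section 1. Suppose that the $C_i$ are $\Lambda$-Lipschitz and computable in polynomial time, that $F$ is strongly monotone with modulus $\mu$, and that each $F_i$ is $\beta$-Lipschitz in $x_i$, where $\mu,\beta>0$ are given rationals. Let $\kappa=\lceil\beta/\mu\rceil$. Then the game has at most $(\kappa+1)^k$ pure Nash equilibria. Within the time bound of Theorem 4.3 we can list at most $(\kappa+1)^k$ points of $S$, each of total regret at most $\varepsilon$, such that every pure Nash equilibrium is within distance $\varepsilon$ of a listed point.*

*Proof.* We have

$$C_i(y_i,x_{-i})-C_i(x)\le F_i(x)^T(y_i-x_i)+\tfrac\beta2\|y_i-x_i\|^2 .$$

So every equilibrium solves (MVI) with $D=\beta I$, and (1.1) holds. Theorem 2.3 gives the count.

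Run the algorithm with a tolerance $\varepsilon'$. By Lemma 2.2, each equilibrium is within $(2p^2\varepsilon'/\mu)^{1/2}$ of the point listed for its class. Choose $\varepsilon'$ so that this distance is at most $\varepsilon/(6n\Lambda)$. The total regret is $3n\Lambda$-Lipschitz, so it is at most $\varepsilon/2$ at that point.

It remains to discard listed points of large regret. Monotonicity makes $C_i$ convex in $x_i$, so the proof of Lemma 4.2 applies with the true total gain from a deviation in place of $\psi$. Use it with $\tau=\delta=\varepsilon/2$, and discard the points at which a deviation is found. □

For affine maps there are two further conclusions.

**Theorem 4.5.** *Let $F(x)=Mx+q$ with $\kappa M-D$ positive semi-definite.*

*(a) Within the time bound of Theorem 4.3, we can either find a $(p^2+2)\varepsilon$-solution or establish that there is no $\varepsilon$-solution.*

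*(b) Suppose that $g=0$ and that one of the following holds:*

- *(i) $\ker(M+M^T)=\ker M$, as when $M$ is positive definite or symmetric;*
- *(ii) $D$ vanishes outside its leading $k\times k$ block, as when $D=0$ or $k=n$.*

*Then in time $(\kappa+1)^kf(k)\,\mathrm{poly}(L)$ we can decide whether (MVI) is solvable and, if so, compute an exact rational solution. If $M$ is positive definite, we can compute all solutions.*

*Proof.* For (a), use $\tau=(p^2+1)\varepsilon$ and $\delta=\varepsilon$ in Step 3, and accept $x$ when $\Psi(x)<(p^2+2)\varepsilon$ is established. In Step 4 use $\tilde\varphi$ from Lemma 3.2, for which $\tilde\varphi(x)>\varepsilon/p$. The proof of Theorem 4.3 now applies with $\varepsilon$-solutions in place of solutions.

For (b), run the algorithm with the tolerance $\varepsilon_0$ of Lemma B.1. That lemma converts each listed point into an exact solution in the same class. If $M$ is positive definite, a class contains at most one solution, so none is missed. □

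**Remark.** Part (a) is useful when no equilibrium exists. If $S\neq\emptyset$, running it for $\varepsilon,2\varepsilon,4\varepsilon,\dots$ until it succeeds gives a point $x$ with $\Psi(x)\le(p^2+2)\max\{\varepsilon,\,2\min_S\Psi\}$.

## 5. Lower Bounds

We use the following consequence of the strong exponential time hypothesis (SETH) [10]: there is no $\delta>0$ for which satisfiability of CNF formulas with $v$ variables can be decided in time $2^{(1-\delta)v}$ times a polynomial in the formula size.

**Theorem 5.1.** *Fix $k\ge1$ and $0<\delta<1$. Unless SETH fails, no algorithm decides in time $\kappa^{k-\delta}\mathrm{poly}(L)$ whether a quadratic game with $k$ integer variables and positive definite $M$ has a pure Nash equilibrium. With $\kappa$ unrestricted, this problem is NP-hard already for $k=1$.*

*Proof.* Take a formula with $k\nu$ variables and $m\ge1$ clauses, no clause repeating a variable. Put $N=2^\nu$ and $K=4N$. For $1\le i\le k$, $0\le j<\nu$ and $1\le c\le m$, introduce variables

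$$z_i\in\{0,\dots,N\},\qquad y_i\in[0,N+m],\qquad w_i,a_{ij}\in[0,N],\qquad b_{ij},e_c\in[0,1].$$

One player controls each pair $(z_i,y_i)$, and every other variable has a player of its own. The $b_{ij}$ represent the variables of the formula. Define the affine functions

$$t_{i0}=w_i-\tfrac{N+1}2,\qquad t_{i,j+1}=2a_{ij}-t_{ij}-2^{\nu-j-2},$$

$$\rho=\sum_ce_c,\qquad s_i=z_i-w_i+\rho-y_i .$$

Let $\lambda_c$ be $1$ minus the sum of the literals of clause $c$, each written as $b_{ij}$ or $1-b_{ij}$. Put $\beta=1/(4\nu)$ and $\gamma=\beta/(2mk\nu)$. Let $F=F^0+\nabla\big(\frac K2\sum_is_i^2\big)$, where

$$\begin{aligned}
&F^0_{z_i}=z_i+w_i-1,&&F^0_{w_i}=w_i-z_i,&&F^0_{y_i}=0,\\
&F^0_{a_{ij}}=\tfrac{\nu-j}{\nu}(a_{ij}-t_{ij}),&&F^0_{b_{ij}}=\beta(b_{ij}-t_{ij}-\tfrac12),&&F^0_{e_c}=\gamma(e_c-\lambda_c).
\end{aligned}$$

Each player's diagonal block is symmetric and positive definite, so this defines a quadratic game.

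*Equilibria.* Optimality of $y_i$ gives $s_i=\min\{0,z_i-w_i+\rho\}$. We have $F_{w_i}=w_i-z_i-Ks_i$. This is positive if $w_i>z_i$ and negative if $w_i<z_i$. Hence $w_i=z_i$ and $s_i=0$ at every equilibrium.

If the player of $z_i$ now moves to $z_i+d$ and chooses the best $y_i$, the cost changes by

$$(2z_i-1)d+\tfrac12d^2+\tfrac K2\min\{0,d+\rho\}^2. \tag{5.1}$$

For $z_i=0$ this is negative at $d=1$. So $z_i\in\{1,\dots,N\}$ for all $i$.

The conditions on $a_{ij}$ give $a_{ij}=\max\{0,t_{ij}\}$, and hence $t_{i,j+1}=|t_{ij}|-2^{\nu-j-2}$. By induction, for $j<\nu$, the number $t_{ij}$ is half an odd integer and $|t_{ij}|<2^{\nu-j-1}$. Also $t_{i\nu}=0$. Since $t_{ij}$ is determined by its sign and by $t_{i,j+1}$, the map from $z_i$ to the signs of $t_{i0},\dots,t_{i,\nu-1}$ is a bijection onto $\{+,-\}^\nu$.

The remaining conditions give $b_{ij}=1$ if $t_{ij}>0$ and $b_{ij}=0$ otherwise. They also give $e_c=1$ if clause $c$ is false and $e_c=0$ otherwise. Thus $\rho$ counts the false clauses.

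If $\rho\ge1$, then (5.1) is negative at $d=-1$. If $\rho=0$, it is nonnegative for every integer $d$, because $K=4N$. So the equilibria correspond exactly to the satisfying assignments.

*The constant $\kappa$.* For the rest of the proof the letters denote increments, so constant terms are dropped. We have $a_{ij}(a_{ij}-t_{ij})=(t_{i,j+1}^2-t_{ij}^2)/4$, and therefore

$$\sum_{j=0}^{\nu-1}\frac{\nu-j}\nu\,a_{ij}(a_{ij}-t_{ij})=-\frac{w_i^2}4+\frac1{4\nu}\sum_{j=1}^\nu t_{ij}^2 .$$

For the terms in $b$ and $e$, use the inequality $\xi(\xi-\eta)\ge(\xi^2-\eta^2)/2$ and the bound $\sum_c\lambda_c^2\le mk\nu\|b\|^2$. The quadratic form of $M$ is then at least

$$\|z\|^2+\tfrac12\|w\|^2+\frac1{8\nu}\sum_i\sum_{j\ge1}t_{ij}^2+\frac\beta4\|b\|^2+\frac\gamma2\|e\|^2+K\|s\|^2 .$$

This vanishes only when all increments vanish, so $M$ is positive definite. Since $z_i-y_i=s_i+w_i-\rho$, the form of $D$ satisfies

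$$\|z\|^2+K\|z-y\|^2\le\|z\|^2+3K\big(\|s\|^2+\|w\|^2+km\|e\|^2\big).$$

Hence (1.1) holds with $\kappa=6Kkm/\gamma=192\,k^2m^2\nu^2\,2^\nu$.

The game has polynomial size, which proves NP-hardness. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\delta/k)k\nu}$ times a polynomial. □

That construction uses many continuous variables. Hardness persists when there are none and the dimension is fixed.

**Theorem 5.2.** *Deciding whether a pure Nash equilibrium exists is NP-complete for two-player quadratic games with positive definite $M$ and ten variables, all of them integer.*

*Proof.* Membership in NP follows from [5]. By Manders and Adleman [14], it is NP-complete to decide, for integers $0\le\alpha<\beta$ and $\gamma\ge1$, whether $s^2\equiv\alpha\pmod\beta$ has a solution with $1\le s\le\gamma$. Equivalently, we ask whether $s^2=\beta t+\alpha$ for integers $s\in[1,\gamma]$ and $t\in[0,\gamma^2]$.

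Player 1 controls $s,t,u$, and player 2 controls $s',t',j^+,b^+,j^-,b^-,v$. The variables $s',t'$ have the same ranges as $s,t$. We require $u,v\in\{0,1\}$, and

$$j^\pm,b^\pm\ge0,\qquad j^\pm+\gamma b^\pm\le\gamma .$$

With $\eta=1/(2\gamma^2)$, each player's cost is the sum of that player's terms in five groups.

| Group | Player 1 | Player 2 |
|---|---|---|
| $(s,s')$ | $\frac12(s-s')^2+\frac\eta2s^2$ | $\frac12(s'-s)^2$ |
| $(t,t')$ | $\frac12(t-t')^2+\frac\eta2t^2$ | $\frac12(t'-t)^2$ |
| $(j^\pm,b^\pm)$, two groups | none | $(j^\pm)^2-2sj^\pm+(b^\pm)^2-b^\pm(\beta t+\alpha+1\pm\frac12)$ |
| $(u,v)$ | $u^2+2u(v-1-b^++b^-)$ | $(v-u)^2$ |

Each player's problem separates by groups. The first two groups are in equilibrium exactly when $s'=s$ and $t'=t$, because $\eta s,\eta t\le\frac12$.

In the next two groups, the best response is either $(s,0)$, of cost $-s^2$, or $(0,1)$, of cost $-(\beta t+\alpha\pm\frac12)$. Hence $b^+-b^-$ equals $1$ if $s^2=\beta t+\alpha$, and equals $0$ otherwise.

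In the last group player 2 chooses $v=u$. For player 1, the cost of $u=1$ minus that of $u=0$ is $2v-1-2(b^+-b^-)$. This group therefore has an equilibrium exactly when $b^+-b^-=1$. So the game has an equilibrium if and only if the congruence is solvable.

Ordered by groups, $M$ is block lower triangular with positive definite diagonal blocks. Multiplying the terms of each group by a positive weight changes no best response. By Lemma C.1, weights of polynomial size make $M$ positive definite. □

Mixed-strategy equilibria always exist in these games, but they are not tractable in the same parameters.

**Theorem 5.3.** *Computing an exact mixed-strategy equilibrium is PPAD-hard for quadratic games with positive definite $M$, $\kappa=2$, and two binary variables, all other variables being continuous.*

*Proof.* Mehta [15] proved that it is PPAD-hard to find a fixed point of a map $G:[0,1]^2\to[0,1]^2$ given by a circuit of additions, maxima, rational constants and multiplications by rational constants. Write the circuit as

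$$a_j=\max\{0,\lambda_j(\xi,a_1,\dots,a_{j-1})\},\qquad G(\xi)=\lambda(\xi,a),$$

with all $\lambda_j$ and $\lambda$ affine. The values $a_j$ have an upper bound $U$ of polynomial size.

Give one player to each of $z_i\in\{0,1\}$, $\xi_i\in[0,1]$ and $a_j\in[0,U]$, where $i=1,2$. For $\eta>0$ let

$$F_{z_i}=z_i-\tfrac12+\eta\,(\xi-\lambda(\xi,a))_i,\qquad F_{\xi_i}=\xi_i-z_i,\qquad F_{a_j}=a_j-\lambda_j .$$

For $\eta=0$ the matrix is lower triangular with unit diagonal. Weight the players by Lemma C.1, and then choose $\eta>0$ small and of polynomial size. This gives $u^TMu\ge\frac12\sum_jM_{jj}u_j^2$, so $\kappa=2$.

The continuous players have strictly convex costs and so play pure strategies. Thus $\xi$ is the mean of $z$, and $\lambda(\xi,a)=G(\xi)$. The cost of $z_i=1$ minus that of $z_i=0$ has the sign of $\xi_i-G_i(\xi)$. A positive sign forces $\xi_i=0$ and a negative sign forces $\xi_i=1$. Both are impossible, since $G_i(\xi)\in[0,1]$. Hence $\xi=G(\xi)$. □

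## 6. Conclusion

Monotone variational inequalities over polytopes are fixed-parameter tractable in the number of integer variables. This holds exactly for affine maps, and to any prescribed accuracy for computable Lipschitz maps. Pure Nash equilibria of games satisfying (1.1) cost an additional factor $(\kappa+1)^k$, and under SETH the exponent cannot be lowered. We have not tried to optimize $f(k)$, and we have not treated unbounded polyhedra. For affine problems outside the two cases of Theorem 4.5(b) we obtain only $\varepsilon$-solutions. The example in Appendix B shows that such problems may be solvable and yet have no rational solution.

## Appendix A. Choosing the Test Points

We prove Lemma 4.1. The simplex exchange below is Lenstra's [12]. Finding central lattice points by mixed-integer linear programming follows the approach of Oertel, Wagner and Weismantel [16].

*Rounding.* Replace each returned $h$ by an affine function $\tilde h$ with coefficients of encoding length $\mathrm{poly}(L')$, such that $h-\delta/2\le\tilde h\le h$ on $X$. The *cut* $\tilde h\le0$ is violated at the test point. It suffices to find an accepted point, or a set of cuts that no point of $S$ satisfies.

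*Eliminating one fiber.* Fix an integer vector $z$ with $\|z\|\le R/2$. Run the ellipsoid algorithm for nonemptiness of a well-described polyhedron [8, Theorem 6.4.1] in the continuous variables. Answer a query outside $X_z$ with a violated constraint of $X$, and a query inside $X_z$ with the cut from the test.

If no query is accepted, the answers are valid for the empty polyhedron, so the algorithm reports emptiness. The same answers are valid for the polyhedron defined by the inequalities supplied, which is therefore empty. So in polynomial time we obtain an accepted point or polynomially many cuts that exclude all of $X_z$. If $k=0$, this finishes the proof.

*Choosing the fibers.* Let $P$ be $X$ intersected with all cuts obtained so far. Treat the residues $\sigma\in\{0,\dots,k\}^k$ one after another. For the current $\sigma$ let

$$Z=\{z(x)\mid x\in P\cap S\}\cap\big(\sigma+(k+1)\mathbb Z^k\big).$$

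Optimizing a linear function over $Z$ is a mixed-integer linear program with $k$ integer variables, which we solve by [12]. While $Z\ne\emptyset$, proceed as follows.

Find affinely independent $v_0,\dots,v_j\in Z$ with the same affine hull as $Z$, by repeatedly maximizing and minimizing the equations of the hull found so far. Let $\lambda_0,\dots,\lambda_j$ be barycentric coordinates. As long as some $v\in Z$ has $|\lambda_i(v)|>2$ for some $i$, replace $v_i$ by $v$. Each exchange at least doubles the volume of the simplex.

A $j$-dimensional lattice polytope of diameter at most $R$ has $j$-volume between $1/j!$ and $(2R)^j$. So there are $O(k\log(2kR))$ exchanges. Now put

$$\bar z=v_0+\frac1{k+1}\sum_{i=1}^j(v_i-v_0).$$

This is an integer vector, because the $v_i$ are congruent modulo $k+1$. Eliminate the fiber over $\bar z$ and update $P$.

*Progress.* If $j=0$, the set $Z$ becomes empty. Suppose $j\ge1$, and use the coordinates $(\lambda_1,\dots,\lambda_j)$. Before the update, $\operatorname{conv}Z$ lies in $[-2,2]^j$. It contains the cube with center $\bar z$ and half-side $(k+1)^{-2}$, since that cube lies in the simplex.

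After the update, the projection $z(P)$ is a convex set that misses $\bar z$ and contains the new $\operatorname{conv}Z$. So at least half of the cube is lost. Either the dimension of $Z$ drops, or the volume of $\operatorname{conv}Z$ is multiplied by at most

$$1-\tfrac12\big(2(k+1)^2\big)^{-k}.$$

By the volume bounds above, all residues are exhausted after $(k+1)^{O(k)}\log(2R)$ eliminations. At that point $P\cap S=\emptyset$.

Each elimination works with $X_z$ rather than with $P$, so test points and cuts have encoding length $\mathrm{poly}(L')$. The programs that define $Z$ have size $(k+1)^{O(k)}\mathrm{poly}(L')$. The total time is $f(k)\,\mathrm{poly}(L')$. □

## Appendix B. Recovering an Exact Solution

We use a standard fact. Suppose that a convex quadratic program has a nonempty bounded set of minimizers, and that its objective and each of its constraints have encoding length $\mathrm{poly}(L)$. Then its optimal value is a rational of encoding length $\mathrm{poly}(L)$, however many constraints there are. Indeed, a minimizer on a face of least dimension is the unique minimizer on the affine hull of that face, and so is determined by a nonsingular linear system of polynomial size.

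**Lemma B.1.** *Under the hypotheses of Theorem 4.5(b) there is a computable $\varepsilon_0=2^{-\mathrm{poly}(L)}$ with the following property. The fiber of every $\varepsilon_0$-solution contains an exact solution, and one can be computed in time $f(k)\,\mathrm{poly}(L)$.*

*Proof.* Let $x$ be an $\varepsilon_0$-solution and $z=z(x)$. By [2] we can compute in polynomial time a point $\bar x\in X_z$, of encoding length $\mathrm{poly}(L)$, with

$$F(\bar x)^T(u-\bar x)\ge0\qquad\text{for all }u\in X_z. \tag{B.1}$$

Put $d=x-\bar x$. From (B.1), Lemma 2.1 and (1.1),

$$d^TMd\le F(x)^Td\le\tfrac12d^TMd+p\varepsilon_0 .$$

Hence

$$d^TMd\le2p\varepsilon_0. \tag{B.2}$$

*Case (i).* Both $M$ and $D$ vanish on $\ker(M+M^T)$, and the nonzero eigenvalues of $M+M^T$ are at least $2^{-\mathrm{poly}(L)}$. So (B.2) gives

$$\|Md\|+\|Dd\|\le2^{\mathrm{poly}(L)}\sqrt{\varepsilon_0}.$$

For $y\in S$ we have

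$$F(\bar x)^T(\bar x-y)\le F(\bar x)^T(x-y)=F(x)^T(x-y)-(Md)^T(x-y)$$

and

$$|\bar x-y|_D^2\ge|x-y|_D^2-2(Dd)^T(x-y).$$

Therefore $0\le\Psi(\bar x)\le\varepsilon_0+R(\|Md\|+\|Dd\|)$.

On the other hand, $-\Psi(\bar x)$ is the optimal value of a convex quadratic program of polynomial size over some fiber. So $\Psi(\bar x)$ is either $0$ or at least $2^{-\mathrm{poly}(L)}$. For a suitable $\varepsilon_0$ it is $0$, and $\bar x$ is a solution.

*Case (ii).* For $u\in X_z$, the function $\psi(u,\cdot)$ is affine on every fiber. Let $V$ be the finite set of vertices of all fibers. Then

$$\Psi(u)=u^TMu+\max_{y\in V}h_y(u)\qquad(u\in X_z),$$

where each $h_y$ is affine, of encoding length $\mathrm{poly}(L)$. The minimum of $\Psi$ over $X_z$ is the value of the convex quadratic program

$$\min\{u^TMu+t\mid u\in X_z,\ t\ge h_y(u)\text{ for all }y\in V\}.$$

This value lies in $[0,\varepsilon_0]$, so it is $0$ for a suitable $\varepsilon_0$. Thus $X_z$ contains a solution.

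The argument for (B.2), with tolerance $0$, shows that every solution $u\in X_z$ satisfies $(M+M^T)(u-\bar x)=0$. This implies $u^TMu=\bar x^TM\bar x$. So the solutions in $X_z$ form the nonempty polytope

$$\{u\in X_z\mid(M+M^T)(u-\bar x)=0,\ \ \bar x^TM\bar x+h_y(u)\le0\text{ for all }y\in V\}.$$

To separate a point $u$ from it, maximize $\psi(u,\cdot)$ over $S$ by [5], and then pass to an optimal vertex of the resulting fiber by linear programming. A point of the polytope is found by [8, Theorem 6.4.1]. □

**Example.** Some hypothesis such as (i) or (ii) is necessary for a rational answer. On $[0,2]^2$ consider the convex quadratics

$$q_1=x_1^2-x_2,\qquad q_2=x_2^2-2x_1,\qquad q_3=(x_1-x_2)^2-2x_1-x_2+4 .$$

They vanish at $x^*=(2^{1/3},2^{2/3})$, and their gradients there positively span the plane. So $x^*$ is the only point at which all three are nonpositive.

Write $q_j=\alpha_j^2+\beta_j$ with $\alpha_j,\beta_j$ affine, as displayed. Let one player maximize over $x$, and the other minimize over $z_j\in\{0,1\}$ and $|y_j|\le2z_j$, the function

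$$\sum_{j=1}^3\big(y_j^2-2y_j\alpha_j(x)-z_j\beta_j(x)\big).$$

This is a zero-sum quadratic game, so $\kappa=1$. The minimum over $(z,y)$ is $\sum_j\min\{0,-q_j(x)\}$, and $z=y=0$ holds the payoff at $0$. Hence an equilibrium exists, and every equilibrium has $x=x^*$.

## Appendix C. A Scaling Property of Block Triangular Matrices

**Lemma C.1.** *Let $M$ be a rational block lower triangular matrix with positive definite diagonal blocks $M_{jj}$. We can compute in polynomial time a rational $\tau>0$ such that, with $T=\operatorname{diag}(\tau^{2j}I)$,*

$$u^TTMu\ge\tfrac34\sum_j\tau^{2j}u_j^TM_{jj}u_j\qquad\text{for all }u.$$

*Proof.* Put $v=T^{1/2}u$, so that $u^TTMu=v^TT^{1/2}MT^{-1/2}v$. The $(j,i)$ block of $T^{1/2}MT^{-1/2}$ is $\tau^{j-i}M_{ji}$. For $\tau\le1$, its off-diagonal part has norm at most $\tau$ times the sum of the absolute values of the entries of $M$. Choose $\tau$ so that this is at most a quarter of the least eigenvalue of the symmetric parts of the $M_{jj}$. That eigenvalue has a positive rational lower bound of polynomial size. □

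## References

1. I. Anagnostides, G. Farina, T. Sandholm, and B.H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
2. M. Cao and M.C. Ferris. An interior point algorithm for monotone affine variational inequalities. Technical Report 1101, Computer Sciences Department, University of Wisconsin, Madison, 1992.
3. M. Carvalho, A. Lodi, and J.P. Pedroso. Computing equilibria for integer programming games. *European Journal of Operational Research*, 303:1057–1070, 2022.
4. D. Dadush, F. Eisenbrand, and T. Rothvoss. From approximate to exact integer programming. In *Integer Programming and Combinatorial Optimization (IPCO)*, 2023.
5. A. Del Pia. Convex quadratic sets and the complexity of mixed integer convex quadratic programming. *SIAM Journal on Optimization*, 35, 2025.
6. J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.
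7. F. Fabiani and S. Sagratella. Best-response algorithms for a class of monotone Nash equilibrium problems with mixed-integer variables. arXiv:2310.09885, 2023.
8. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.
9. T. Harks and J. Schwarz. Generalized Nash equilibrium problems with mixed-integer variables. arXiv:2107.13298, 2021.
10. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.
11. M. Köppe, C.T. Ryan, and M. Queyranne. Rational generating functions and integer programming games. *Operations Research*, 59:1445–1460, 2011.
12. H.W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.
13. H.-J. Lüthi. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research*, 10:515–522, 1985.
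14. K.L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16:168–184, 1978.
15. R. Mehta. Constant rank two-player games are PPAD-hard. *SIAM Journal on Computing*, 47:1858–1887, 2018.
16. T. Oertel, C. Wagner, and R. Weismantel. Integer convex minimization by mixed integer linear optimization. *Operations Research Letters*, 42:424–428, 2014.
17. J.B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33:520–534, 1965.
18. S. Sagratella. Computing all solutions of Nash equilibrium problems with discrete strategy sets. *SIAM Journal on Optimization*, 26:2190–2218, 2016.
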